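# On-Policy Concentration for Autoregressive Sequences: Guarantees from a Model's Own Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Concentration inequalities based on next-token kernels bound the influence of each token after every possible history. For a black-box model this hypothesis cannot be checked, and histories that are never generated can destroy it. We prove that it suffices to examine the model's own samples and their single-token edits. For every autoregressive model with positive kernels, we construct a signed causal resolvent that is computable from one trajectory and represents the Doob martingale exactly. If its size is at most $\kappa$ with probability $1-\eta$, then all $1$-Lipschitz rewards have Gaussian tails at scale $\max(\kappa,\sqrt N)$, up to an additive error $O((\kappa+1)\eta)$. No mixing or smallness condition is assumed. At the independent scale $\kappa\asymp\sqrt N$, the critical failure probability is of order $N^{-1/2}$. We also obtain a Bernstein inequality with a data-dependent variance, a polynomial-time certificate of concentration, and a spectral criterion that gives the optimal variance proxy $O(N)$ for models on which every coupling matrix gives $\Omega(N^2)$.

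## 1 Introduction

An autoregressive model generates tokens $X=(X_1,\dots,X_N)$, and a reward $f$ with median $m_f$ scores the result. We ask when

$$\mathbb P\big(|f(X)-m_f|\ge t\big)\le 2e^{-t^2/(CN)}+\varepsilon \tag{1}$$

holds for *every* $f$ that changes by at most $1$ when one token changes. A single reward can be tested by sampling. Statement (1) concerns the model itself, and covers rewards as complicated as the Hamming distance to an arbitrary set.

The standard approaches use couplings and transportation inequalities [2–6]. Li [1] gives a convenient formulation. If $H_{k,j}$ is the largest total variation change that token $k$ can cause in prediction $j$, and $c$ is the sensitivity vector of $f$, then $\|(I-H)^{-1}c\|_2^2$ is a variance proxy. Two obstacles limit this theory.

The first is **worst-case histories**. The matrix $H$ is a maximum over exponentially many prefixes. Li asks whether the maximum can be replaced by an average under the model, and whether a Bernstein inequality can carry data-dependent variances through the resolvent. The difficulty is that path coupling visits hybrids of two trajectories, which need not be typical. Existing results address other settings. Warnke [12] treats typical bounded differences for independent variables. Alquier and Doukhan [7] estimate worst-case coefficients, assuming stationarity and uniform contraction. Huang et al. [9] derive weak Poincaré inequalities from typical influence matrices of entire conditional measures. Closest to our aim, Chazottes, Collet, Külske and Redig [8] obtain moment bounds from a history-dependent matrix defined by couplings of entire futures.

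The second is **loss of cancellation**. A coupling matrix counts disagreements and ignores their signs. For dense signed interactions it can give a trivial bound, even when it is history-dependent and the coupling is optimal. The spectral criterion of Anari et al. [10] retains signs, but requires a small Hessian of the full log-density at every point.

We address both obstacles by comparing a sample with its edits through likelihood ratios. Our contributions are as follows.

- **An exact resolvent.** We prove a martingale identity, and with it Efron–Stein and modified log-Sobolev inequalities, for all positive autoregressive models (Proposition 3.1).
- **On-policy concentration.** A high-probability bound on this resolvent implies Bernstein and McDiarmid inequalities (Theorem 3.2, Corollary 3.3). This answers both of Li's questions. Simply averaging $H$ gives a false statement (Section 4.3).
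- **A spectral criterion.** Gaussian tails also follow from a signed operator-norm bound on logit changes along typical samples, with constants independent of the vocabulary (Theorem 3.5).
- **Sharpness and certification.** The threshold $N^{-1/2}$ is optimal (Proposition 4.1). A test using $O(\sqrt N)$ sampled trajectories certifies (1) and is sound for every model (Proposition 5.1).

The identity is a discrete analogue of Bismut's derivative formula [13], and stopping it parallels Thalmaier's localization [14]. Its one-step form is related to the performance-difference lemma [17]. Passing from a martingale representation to entropy follows Capitaine, Hsu and Ledoux [15]; see [16] for Clark–Ocone formulas for dependent point processes. Blower and Bolley [11] derive log-Sobolev inequalities from smooth transition densities under uniform hypotheses. Our last step adapts Herbst's argument.

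## 2 Problem Setup and Preliminaries

Let $\mathcal A$ be a finite alphabet and

$$\mathbb P(X=x)=\prod_{j=1}^N p_j(x_j\mid x_{<j}).$$

All kernels are strictly positive, as for a softmax head. No uniform lower bound is assumed. Write $\mathcal F_n=\sigma(X_{1:n})$ and $\operatorname{Ent}(h)=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$. The oscillation $\operatorname{osc}$ of a function is its maximum minus its minimum, and $m_f$ denotes any median of $f(X)$.

For a word $y\in\mathcal A^n$, let $y^{k,a}$ be the word with letter $k$ replaced by $a$. The gradient of $F:\mathcal A^n\to\mathbb R$ is the array

$$\nabla F(y)_{k,a}=F(y^{k,a})-F(y),\qquad (k,a)\in[n]\times\mathcal A.$$

For any array $z$ with these indices, put

$$|z|_k^2=\operatorname{Var}_{a\sim p_k(\cdot\mid y_{<k})}(z_{k,a}),\qquad \|z\|_y^2=\sum_{k\le n}|z|_k^2 .$$

**Condition 2.1 (Sensitivity Vector).** The reward satisfies $|\nabla f(x)_{k,a}|\le c_k$ for all $x,k,a$. When $c=\mathbf 1$ we call $f$ $1$-Lipschitz.

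## 3 The On-Policy Concentration Framework

### 3.1 The Interdependence Matrix and Resolvent of a Trajectory

For $y\in\mathcal A^n$, the likelihood ratio of the continuation after an edit is

$$R_{k,a}(y)=\prod_{i=k+1}^n\frac{p_i(y_i\mid y^{k,a}_{<i})}{p_i(y_i\mid y_{<i})}.$$

Define a matrix indexed by $[n]\times\mathcal A$ by

$$\mathsf H(y)_{(k,a),(j,b)}=R_{k,a}(y_{<j})\,\big[p_j(b\mid y^{k,a}_{<j})-p_j(b\mid y_{<j})\big]\qquad(k<j),$$

with zero entries for $k\ge j$. It is nilpotent, so we may define the *on-policy resolvent*

$$\mathsf G(y)=\big(I-\mathsf H(y)\big)^{-1}\operatorname{diag}R(y).$$

Computing it requires only the model's predictions along $y$ and along the single-token edits of $y$.

**Proposition 3.1 (Resolvent Identity).** *Let $f$ be arbitrary, $F_n(y)=\mathbb E[f(X)\mid X_{1:n}=y]$, and $Z^n=\mathsf G(X_{1:n})\nabla F_n(X_{1:n})$. For each $(k,a)$, the process $(Z^n_{k,a})_{k\le n\le N}$ is a martingale, with*

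$$Z^k_{k,a}=F_k(X_{<k},a)-F_k(X_{1:k}).$$

*Consequently, for all $f$ and all $h>0$,*

$$\operatorname{Var}(f)\le\mathbb E\|\mathsf G(X)\nabla f(X)\|_X^2,\qquad \operatorname{Ent}(h)\le\mathbb E\frac{\|\mathsf G(X)\nabla h(X)\|_X^2}{h(X)}. \tag{2}$$

The proof is in Appendix A.1. For independent tokens $\mathsf G=I$, and the first inequality is the Efron–Stein inequality.

### 3.2 On-Policy Concentration Theorem

The expectations in (2) may be dominated by rare trajectories. Our main theorem replaces them by quantiles. For a nonnegative array $d$, set

$$S(y;d)=\max_{|D|\le d}\|\mathsf G(y)D\|_y,$$

where $|D|\le d$ is meant entrywise. A vector $c$ is identified with the array $d_{k,a}=c_k$. For a full trajectory $x$, set

$$K(x)=\max_{n\le N,\ b\in\mathcal A}S\big((x_{<n},b);\mathbf 1\big).$$

**Theorem 3.2 (On-Policy Concentration).** *Let $f:\mathcal A^N\to\mathbb R$. Suppose that, with probability at least $1-\eta$,*

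$$K(X)\le\kappa,\qquad S\big(X;|\nabla f(X)|\big)\le\sigma,\qquad \max_{k,a}|\nabla f(X)_{k,a}|\le B. \tag{3}$$

*Then for all $t>0$,*

$$\mathbb P\big(|f(X)-m_f|\ge t\big)\le2\exp\Big(-\frac{t^2}{384\sigma^2+4Bt}\Big)+384(\kappa+1)\eta .$$

No bound on the model or the reward is required when (3) fails.

*Proof sketch.* The full proof is in Appendices A.2 and A.3.

*Step 1: Localization.* Stop the martingale of Proposition 3.1 just before the resolvent can exceed $\kappa$. Exceptional trajectories then contribute an error of order $\kappa\eta$ in $L^1$.

*Step 2: Truncated duality.* Pair the stopped identity with a predictable vector of bounded Euclidean norm. The resulting entropy inequality has a defect linear in $\kappa$. Squaring the identity would instead give $\kappa^2\eta$.

*Step 3: Tails.* Apply Herbst's argument to a truncation of $f$. ∎

**Corollary 3.3 (On-Policy McDiarmid Inequality).** *Let $\sigma\ge\|c\|_2$. Suppose that $K(X)\le\kappa$ and $S(X;c)\le\sigma$ with probability at least $1-\eta$. Then every $f$ satisfying Condition 2.1 obeys*

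$$\mathbb P\big(|f(X)-m_f|\ge t\big)\le2e^{-t^2/(1600\sigma^2)}+384(\kappa+1)\eta .$$

*Proof.* Put $B=4\sigma^2/t$. Obtain $f_1$ from $f$ by freezing the coordinates with $c_k>B$ at arbitrary values. Then $|f-f_1|\le\|c\|_2^2/B\le t/4$, so $f_1$ has a median within $t/4$ of $m_f$. Apply Theorem 3.2 to $f_1$ at deviation $t/2$. ∎

These quantities have bounds of the form used in [1]. Let

$$H_{k,j}(x)=\max_a d_{\rm TV}\big(p_j(\cdot\mid x^{k,a}_{<j}),\,p_j(\cdot\mid x_{<j})\big)\qquad(k<j),$$

and let $L=L(x)\ge1$ be the largest of the ratios $R_{k,a}(x_{<n},b)$. Then

$$S(x;c)\le L\,\|(I-2LH(x))^{-1}c\|_2,\qquad K(x)\le L\,\|(I-2LH(x))^{-1}\mathbf 1\|_2. \tag{4}$$

Indeed, $z=\mathsf GD$ solves $z=RD+\mathsf Hz$. Thus $\zeta_k=\max_a|z_{k,a}|$ satisfies $\zeta\le Lc+2LH(x)\zeta$, and $|z|_k\le\zeta_k$.

### 3.3 A Spectral Criterion

For dense interactions, (4) discards cancellation. The next theorem keeps it and averages out the likelihood ratios. Write

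$$\delta_j^{k,a}(b)=\log p_j(b\mid x^{k,a}_{<j})-\log p_j(b\mid x_{<j})\qquad(k<j).$$

Fix $\rho>0$ and deterministic weights $w_k\in[1,w]$, and put $\alpha_\rho=\frac14e^{-\rho-\rho^2/4}$.

**Condition 3.4 (Stable Trajectory).** A trajectory $x$ is *stable* if

$$\sum_{j>k}\operatorname{osc}(\delta_j^{k,a})^2\le\rho^2\quad\text{for all }k,a, \tag{5}$$

and if, for all $\nu_1,\dots,\nu_N\in\mathbb R^{\mathcal A}$ that each have coordinate sum zero,

$$\sum_{k,a}w_k^2\,p_k(a\mid x_{<k})\Big(\sum_{j>k}\langle\delta_j^{k,a},\nu_j\rangle\Big)^2\le\alpha_\rho^2\sum_jw_j^2\|\nu_j\|_1^2. \tag{6}$$

**Theorem 3.5 (On-Policy Spectral Concentration).** *Suppose that, with probability at least $1-\eta$, the trajectory $X$ is stable and*

$$\sum_{k,a}w_k^2\,p_k(a\mid X_{<k})\big(f(X)-f(X^{k,a})\big)_+^2\le\sigma^2 .$$

*Let $C=10^4e^{\rho^2/2}$ and $K_N=\sqrt N\,e^{\rho\sqrt{\log N}}$. Then for all $t>0$,*

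$$\mathbb P\big(f(X)\ge m_f+t\big)\le e^{-t^2/(C\sigma^2)}+Cw^2K_N\,\eta\log(e/\eta).$$

The proof is in Appendix A.4. The last term is zero when $\eta=0$. Under Condition 2.1, both tails hold with $\sigma^2=\sum_kw_k^2c_k^2$. For fixed $\rho$ and $w$, any failure probability $N^{-1/2-\epsilon}$ makes the last term tend to zero.

## 4 Theoretical Comparisons and Structural Optimality

### 4.1 Recovering Worst-Case Bounds

Proposition 3.1 implies Li's theorem with its constants. Take the $\mathcal F_k$-conditional expectation of row $(k,a)$ of $Z^N=R\nabla f+\mathsf HZ^N$. Column $(j,b)$ of $\mathsf H$ is $\mathcal F_{j-1}$-measurable, so $Z^N_{j,b}$ may be replaced by $Z^j_{j,b}$. The likelihood ratios have conditional mean one. Hence the largest conditional range $o_k$ of the $k$th Doob increment satisfies $o_k\le c_k+\sum_jH_{k,j}o_j$. This gives $o\le(I-H)^{-1}c$, and Hoeffding's lemma finishes the proof.

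For a Markov chain with transition matrix $P$, multiplication gives

$$(\mathsf H(y)^r)_{(k,a),(k+r,b)}=P^r(a,b)-P^r(y_k,b)\qquad(r\ge1).$$

Thus the signed resolvent records the exact $r$-step mixing of the chain.

### 4.2 The Critical Failure Probability

**Proposition 4.1 (Sharpness).** *For arbitrarily large $N$ there is a binary model with the following properties. With probability at least $1-3/\sqrt N$, no single-token edit changes any prediction, so $K(X)\le\sqrt N$ and $X$ is stable. Nevertheless, some $1$-Lipschitz $f$ satisfies*

$$\inf_{m\in\mathbb R}\mathbb P\big(|f(X)-m|\ge N/10\big)\ge\tfrac12-o(1).$$

*Proof.* Let $N=2n$ with $n$ odd. The first $n$ tokens are independent uniform signs with sum $\Sigma$. Given them, the others are independent signs with mean $\frac12\operatorname{sign}\Sigma$. An edit changes a prediction only if $|\Sigma|=1$, which has probability at most $3/\sqrt N$.

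Let $f$ count the plus signs in the second half. It equals $3N/8+o(N)$ or $N/8+o(N)$, each with probability $\frac12-o(1)$. Every $m$ is at distance at least $N/8$ from one of these two centres. ∎

So $\eta=o(N^{-1/2})$ suffices at the independent scale, and $\eta=O(N^{-1/2})$ does not. The example also shows that Theorem 3.2 cannot be proved by repairing the model on the exceptional set: no law within total variation $O(\eta)$ of this one is concentrated.

### 4.3 The Roles of Likelihood Ratios and Causality

1. *Averaging $H$ is insufficient.* Let $X_1$ be a uniform sign. Let $X_2,X_3$ be conditionally independent copies of it, each wrong with probability $N^{-2}$. Let the remaining tokens be conditionally independent with mean $\frac12\operatorname{Maj}(X_1,X_2,X_3)$. Only the first three rows of $H(X)$ can be nonzero. When the three tokens agree, only $H_{1,2}$ and $H_{1,3}$ are nonzero. Hence both $\|(I-\mathbb EH(X))^{-1}\mathbf 1\|_2^2$ and $\mathbb E\|(I-H(X))^{-1}\mathbf 1\|_2^2$ are $N+O(1)$. Yet the sum of the tokens has variance of order $N^2$. The factor $L$ in (4) detects this.

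2. *The two-sided analogue is false.* Take the equal mixture of the product laws on $\{\pm1\}^N$ with means $\pm\frac12$. An edit changes the probability of a word by a factor of at most $3$. The mean of $X_j$ given all other tokens is $\frac12\tanh(\theta\sum_{i\ne j}X_i)$, where $\tanh\theta=\frac12$. All two-sided influences are therefore exponentially small outside an exponentially unlikely event, but the law is not concentrated.

## 5 Application to Large Language Models

### 5.1 Certifying Concentration from Samples

Suppose the next-token distributions can be queried. Given $x$, all matrices defining $K(x)$ come from at most $N|\mathcal A|$ teacher-forced passes. Each $S(y;\mathbf 1)^2$ is the maximum of a positive semidefinite quadratic form over a cube. Its semidefinite relaxation is an upper bound that is tight within a factor $\pi/2$ [18]. So a number $\widehat K(x)\in[K(x),2K(x)]$ is computable in polynomial time.

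**Proposition 5.1 (Certificate).** *Fix $\kappa\ge\sqrt N$ and $\varepsilon,\gamma\in(0,1)$. Sample*

$$M=\big\lceil384(\kappa+1)\varepsilon^{-1}\log(1/\gamma)\big\rceil$$

*trajectories, and accept if $\widehat K\le\kappa$ on all of them. If some $1$-Lipschitz $f$ and some $t>0$ violate*

$$\mathbb P\big(|f(X)-m_f|\ge t\big)\le2e^{-t^2/(1600\kappa^2)}+\varepsilon,$$

*then the test accepts with probability at most $\gamma$. For every model, it accepts with probability at least $1-M\,\mathbb P(K(X)>\kappa/2)$.*

*Proof.* Since $S(X;\mathbf 1)\le K(X)$, Corollary 3.3 shows that a violation forces $\eta:=\mathbb P(K(X)>\kappa)>\varepsilon/(384(\kappa+1))$. The acceptance probability is then at most $e^{-M\eta}\le\gamma$. The second claim is a union bound. ∎

Theorem 3.5 gives a second test in the same way, using $N^{1/2+o(1)}$ samples for fixed parameters. To check (6), replace $\|\nu_j\|_1^2$ by its lower bound $2\|\nu_j\|_2^2$ and compute an eigenvalue. For binary alphabets this replacement is exact.

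### 5.2 Dense Signed Interactions beyond Coupling

One could also build a test by simulating coupled continuations. The next result shows that the spectral test accepts models for which no coupling matrix is useful. On $\mathcal A=\{\pm1\}$, let

$$p_j(b\mid x_{<j})\propto\exp\Big(b\Big[\theta_j+\sum_{k<j}J_{k,j}x_k\Big]\Big).$$

**Proposition 5.2 (Dense Networks of Any Strength).** *Fix any $\beta>0$ and consider either of the following models.*

*(i) The $J_{k,j}$, $k<j$, are independent $\mathcal N(0,\beta^2/N)$ variables, and the biases $\theta_j$ are arbitrary.*

*(ii) $N=2n$, $\theta=0$, and the only nonzero interactions are $J_{k,n+j}=\beta O_{k,j}$, where $O$ is an $n\times n$ orthogonal matrix with entries $\pm n^{-1/2}$.*

*Then every trajectory is stable, with $\rho$ and $w$ depending only on $\beta$. In (i) this holds with probability $1-o(1)$ over $J$. Hence, under Condition 2.1,*

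$$\mathbb P\big(|f(X)-m_f|\ge t\big)\le2e^{-t^2/(C_\beta\|c\|_2^2)} .$$

*In (ii), for every $k\le n$ and every prefix, each coupling of the futures given $X_k=1$ and $X_k=-1$ has expected Hamming distance at least $\frac34\beta\operatorname{sech}^2(2\beta)\sqrt n$.*

In (ii), every token-by-token coupling matrix $D$, including the history-dependent one of [8], therefore has $\|D\mathbf 1\|_2^2=\Omega(N^2)$. Our proxy is $O(N)$.

*Proof.* Up to a constant independent of $b$, we have $\delta_j^{k,a}(b)=(a-x_k)J_{k,j}b$. So (5) holds if $\rho\ge4\|J\|$, and (6) holds if the matrix $(w_kJ_{k,j}/w_j)$ has operator norm at most $\alpha_\rho/2$.

Split time into $r$ nearly equal intervals, and set $w_k=\lambda^{i-1}$ on the $i$th. Each block superdiagonal of $J$ has norm at most $\|J\|$. The scaled matrix therefore has norm at most $\|J_0\|+\|J\|/(\lambda-1)$, where $J_0$ is the block diagonal part.

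In (ii), take $r=2$, so that $J_0=0$ and $\|J\|=\beta$. In (i), an $s\times s$ diagonal block has expected norm at most $2\beta\sqrt{s/N}$, by Jensen's inequality and the standard bound for a full Gaussian matrix. Gaussian concentration then gives $\|J\|\le3\beta$ and $\|J_0\|\le6\beta/\sqrt r$ with probability $1-o(1)$. Take $\rho=12\beta$, and then take $\lambda$ (and $r$ in case (i)) large in terms of $\beta$. Apply Theorem 3.5 with $\eta=0$.

For the last claim, use the $1$-Lipschitz reward $\frac12\sum_j\operatorname{sign}(O_{k,j})X_{n+j}$. Its mean given $X_{1:n}=u$ is

$$\tfrac12\sum_j\operatorname{sign}(O_{k,j})\tanh\big(\beta(O^\top u)_j\big).$$

For $u\in[-1,1]^n$ we have $\|O^\top u\|_2^2\le n$, so at least $3n/4$ coordinates of $O^\top u$ lie in $[-2,2]$. The derivative in $u_k$ is thus at least $\frac38\beta\operatorname{sech}^2(2\beta)\sqrt n$. Integrate over $u_k\in[-1,1]$ and average over $u_{k+1:n}$. ∎

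## 6 Conclusion and Future Work

The single-token edits of typical samples suffice to establish concentration for all Lipschitz rewards, and the critical failure probability is of order $N^{-1/2}$. The criteria are sufficient conditions. We have not measured them on trained language models, where the likelihood ratios may be large. Three questions remain.

1. **The spectral error term.** Can the factor $e^{\rho\sqrt{\log N}}\log(e/\eta)$ in Theorem 3.5 be removed?
2. **Rare tokens.** Can the oscillations in (5) be replaced by Hellinger distances, perhaps with weaker tails?
3. **Optimal testing.** Is there a sound test with the same power that needs fewer than $\sqrt N$ trajectories?

## References

[1] P.-S. Li. Matrix-decoupled concentration for autoregressive sequences: dimension-free guarantees for sparse long-context rewards. arXiv:2605.06017.

[2] K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* 24, 1996.

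[3] P.-M. Samson. Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. *Ann. Probab.* 28, 2000.

[4] H. Djellout, A. Guillin, L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. *Ann. Probab.* 32, 2004.

[5] A. Kontorovich, M. Raginsky. Concentration of measure without independence: a unified approach via the martingale method. arXiv:1602.00721.

[6] J.-R. Chazottes, S. Gallo, D. Takahashi. Optimal Gaussian concentration bounds for stochastic chains of unbounded memory. arXiv:2001.06633.

[7] P. Alquier, P. Doukhan. Empirical concentration for chains with infinite memory. arXiv:2610.32265.

[8] J.-R. Chazottes, P. Collet, C. Külske, F. Redig. Concentration inequalities for random fields via coupling. *Probab. Theory Related Fields* 137, 2007.

[9] B. Huang, S. Mohanty, A. Rajaraman, D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075.

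[10] N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. arXiv:2307.10466.

[11] G. Blower, F. Bolley. Concentration of measure on product spaces with applications to Markov processes. arXiv:math/0505536.

[12] L. Warnke. On the method of typical bounded differences. *Combin. Probab. Comput.* 25, 2016.

[13] J.-M. Bismut. *Large Deviations and the Malliavin Calculus.* Birkhäuser, 1984.

[14] A. Thalmaier. On the differentiation of heat semigroups and Poisson integrals. *Stochastics Stochastics Rep.* 61, 1997.

[15] M. Capitaine, E. P. Hsu, M. Ledoux. Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces. *Electron. Commun. Probab.* 2, 1997.

[16] I. Flint, N. Privault, G. L. Torrisi. Functional inequalities for marked point processes. arXiv:1906.06456.

[17] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

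[18] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9, 1998.

## Appendix: Proofs of the Main Results

### A.1 Proof of Proposition 3.1

For a word of length $k$, row $(k,a)$ of $\mathsf H$ vanishes and $R_{k,a}=1$. This gives the stated value of $Z^k_{k,a}$.

Condition on $X_{1:n}=y$, and let $\bar Z$ be the restriction of $Z^{n+1}$ to $[n]\times\mathcal A$. Write $\xi=X_{n+1}$, $p=p_{n+1}(\cdot\mid y)$ and $p'=p_{n+1}(\cdot\mid y^{k,a})$. We have $Z^{n+1}_{n+1,b}=F_{n+1}(y,b)-F_{n+1}(y,\xi)$, and $p'-p$ has sum zero. So row $(k,a)$ of the equation defining $Z^{n+1}$ reads

$$\big[(I-\mathsf H(y))\bar Z\big]_{k,a}=R_{k,a}(y)\Big\{\frac{p'(\xi)}{p(\xi)}\big[F_{n+1}(y^{k,a},\xi)-F_{n+1}(y,\xi)\big]+\sum_b\big(p'(b)-p(b)\big)F_{n+1}(y,b)\Big\}.$$

Averaging over $\xi\sim p$ turns the braces into

$$\sum_bp'(b)F_{n+1}(y^{k,a},b)-\sum_bp(b)F_{n+1}(y,b)=\nabla F_n(y)_{k,a}.$$

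Multiplying by $(I-\mathsf H(y))^{-1}$ gives $\mathbb E[\bar Z\mid\mathcal F_n]=Z^n$.

Abbreviate $F_k=F_k(X_{1:k})$, and let $v_k^2=\operatorname{Var}(F_k\mid\mathcal F_{k-1})$. Let $T\le N$ be a stopping time. On $\{T\ge k\}$, optional stopping gives $\mathbb E[Z^T_{k,a}\mid\mathcal F_{k-1}]=F_k(X_{<k},a)-F_{k-1}$. The seminorm $|\cdot|_k$ is $\mathcal F_{k-1}$-measurable, so Jensen's inequality yields

$$v_k\le\mathbb E\big[\,|Z^T|_k\;\big|\;\mathcal F_{k-1}\big]\quad\text{on }\{T\ge k\}. \tag{7}$$

Take $T=N$. The first inequality in (2) follows from $\operatorname{Var}(f)=\mathbb E\sum_kv_k^2$. For $f=h>0$, the bound $\log u\le u-1$ gives

$$\mathbb E\big[F_k\log(F_k/F_{k-1})\mid\mathcal F_{k-1}\big]\le v_k^2/F_{k-1}. \tag{8}$$

By (7) and Cauchy–Schwarz, the right side is at most $\mathbb E[\,|Z^N|_k^2/h\mid\mathcal F_{k-1}]$. Sum over $k$ and take expectations. ∎

### A.2 Herbst's Argument with a Defect

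Fix $t>0$. We may assume that $p_*:=\mathbb P(f\ge m_f+t)$ is positive, and we have $p_*\le\frac12$. For the rest of the appendix, put

$$\lambda=\log(1/p_*),\qquad g=\min\{(f-m_f)_+/t,\,1\},\qquad h=e^{\ell g}.$$

**Lemma A.1.** *If $\operatorname{Ent}(h)\le\beta\ell^2\,\mathbb Eh+\varepsilon\ell e^\ell$ for all $\ell\in[1,4\lambda]$, then $p_*\le\max\{e^{-1/(64\beta)},\,48\varepsilon\}$.*

*Proof.* Let $\phi(\ell)=\ell^{-1}\log\mathbb Ee^{\ell g}$. Since $\mathbb P(g=0)\ge\frac12$, we have $\phi(1)\le\log\frac{1+e}2<\frac58$. Since $\mathbb Eh\ge\max\{1,p_*e^\ell\}$, we have $\phi(4\lambda)\ge\frac34$ and

$$\phi'(\ell)=\frac{\operatorname{Ent}(h)}{\ell^2\,\mathbb Eh}\le\beta+\frac\varepsilon\ell\min\{e^\ell,1/p_*\}.$$

Integrate over $[1,4\lambda]$. The last term contributes at most $\varepsilon/p_*$ where $\ell\le\lambda$, and at most $\varepsilon\log4/p_*$ where $\ell\ge\lambda$. Hence $\frac18\le4\lambda\beta+3\varepsilon/p_*$, and one of the two terms is at least $\frac1{16}$. ∎

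### A.3 Proof of Theorem 3.2

If $4\lambda B>t$, then $p_*<e^{-t/(4B)}$. Otherwise fix $\ell\in[1,4\lambda]$, so that $\ell B/t\le1$. Let $F_n$, $Z^n$ and $v_k$ refer to the function $h\in[1,e^\ell]$. Let $\Omega$ be the event (3).

*Step 1: Localization.* Let $T$ be the largest $n\in\{0,\dots,N\}$ such that

$$\max_bS\big((X_{<i},b);\mathbf 1\big)\le\kappa\quad\text{for all }i\le n.$$

Then $\{T\ge n\}\in\mathcal F_{n-1}$, so $T$ is a stopping time, and $T=N$ on $\Omega$. Write $\|Z^T\|$ for the seminorm at $X_{1:T}$, taken to be zero if $T=0$. Since $|\nabla F_T|\le e^\ell$, we always have

$$\|Z^T\|\le\kappa e^\ell .$$

On $\Omega$, the inequality $|e^u-1|\le\sqrt3\,|u|$ for $|u|\le1$ gives $|\nabla h|\le\sqrt3\,(\ell/t)\,h\,|\nabla f|$. Therefore

$$\|Z^T\|\le\sqrt3\,\ell\sigma h/t\quad\text{on }\Omega .$$

*Step 2: Truncated duality.* Define predictable processes

$$V_n=\sum_{k\le n\wedge T}\frac{v_k^2}{F_{k-1}^2},\qquad\theta_k=\big(V_k\wedge\ell-V_{k-1}\wedge\ell\big)^{1/2}.$$

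Then $\theta_k\le\mathbf 1_{k\le T}\,v_k/F_{k-1}$ and $\|\theta\|_2^2=V_N\wedge\ell$. Put $W=\mathbb E[h\,(V_N\wedge\ell)]$. By (7),

$$W=\mathbb E\sum_kF_{k-1}\theta_k^2\le\mathbb E\sum_k\theta_kv_k\le\mathbb E\big[\|\theta\|_2\,\|Z^T\|\big].$$

Split the last expectation over $\Omega$ and its complement, and use Cauchy–Schwarz on the first part:

$$W\le\frac{\sqrt3\,\ell\sigma}{t}\sqrt{W\,\mathbb Eh}+\sqrt\ell\,\kappa e^\ell\eta .$$

By the arithmetic–geometric mean inequality,

$$W\le\frac{3\ell^2\sigma^2}{t^2}\,\mathbb Eh+2\sqrt\ell\,\kappa e^\ell\eta. \tag{9}$$

*Step 3: Entropy and tails.* Let $\tau$ be the largest $n\le T$ with $V_n\le\ell$. It is a stopping time because $V$ is predictable. Summing (8) up to $\tau$ gives

$$\operatorname{Ent}(h)\le\mathbb E[hV_\tau]+\mathbb E\big[h\log(h/F_\tau)\big]\le W+\ell\,\mathbb E[h\mathbf 1_{\tau<N}].$$

If $\tau<N$, then $V_N>\ell$ or $\Omega$ fails. The last term is therefore at most $W+\ell e^\ell\eta$. With (9) and $\ell\ge1$,

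$$\operatorname{Ent}(h)\le\frac{6\sigma^2}{t^2}\,\ell^2\,\mathbb Eh+(4\kappa+1)\eta\,\ell e^\ell .$$

Lemma A.1 gives $p_*\le\max\{e^{-t^2/(384\sigma^2)},\,48(4\kappa+1)\eta\}$. Combine this with the case $4\lambda B>t$, and apply the result to both $f$ and $-f$. ∎

### A.4 Proof of Theorem 3.5

Let $\Omega$ be the event in the hypothesis. We may assume $p_*\ge\eta$. Fix $\ell\in[1,4\lambda]$, and let $F_n$ again refer to $h$. Define $Q=h\,\mathbb P/\mathbb Eh$, so that $\mathrm{KL}(Q\|\mathbb P)=\operatorname{Ent}(h)/\mathbb Eh$. Suppressing the prefix, the kernels of $Q$ are

$$q_j(b)=p_j(b)\,F_j(X_{<j},b)/F_{j-1}.$$

Put $\nu_j=q_j-p_j$, $\eta_Q=Q(\Omega^c)$ and $\pi_k=Q(\Omega^c\mid\mathcal F_k)$.

*Step 1: Two stopping times.* Let $T$ be the largest $n\le N$ for which (5) and (6) hold with all sums restricted to $j\le n$. These restricted conditions depend only on $X_{<n}$, and they persist when $n$ decreases. So $T$ is a stopping time, and $T=N$ on $\Omega$. Let

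$$\tau=T\wedge\inf\{k\ge0:\pi_k>N^{-1/2}\}.$$

Doob's inequality gives $Q(\max_k\pi_k>N^{-1/2})\le\sqrt N\eta_Q$, and hence $Q(\tau<N)\le2\sqrt N\eta_Q$. It follows that

$$\mathbb E_Q\sum_{j>\tau}\mathrm{KL}(q_j\|p_j)=\mathbb E_Q\log(h/F_\tau)\le2\ell\sqrt N\eta_Q. \tag{10}$$

At most one index $k\le\tau$ has $\pi_k>N^{-1/2}$. For $r\ge2$, the other indices satisfy $\pi_k^{2-2/r}\le\pi_kN^{-1/2+1/r}$. Thus

$$\mathbb E_Q\sum_{k=1}^{\tau}\pi_k^{2-2/r}\le2N^{1/2+1/r}\eta_Q. \tag{11}$$

*Step 2: Reduction to edits.* Set

$$Y_n^{k,a}=\log F_n(X_{1:n})-\log F_n(X_{1:n}^{k,a}),\qquad U^2=\mathbb E_Q\sum_{k\le\tau}\sum_aw_k^2\,p_k(a)\,(Y_k^{k,a})_+^2 .$$

Given $\mathcal F_{k-1}$, let $s(b,a)$ be the value of $Y_k^{k,a}$ when $X_k=b$. Then $q_k(a)p_k(b)=q_k(b)p_k(a)e^{-s(b,a)}$. Pairing $(b,a)$ with $(a,b)$ gives

$$\mathrm{KL}(q_k\|p_k)+\mathrm{KL}(p_k\|q_k)=\sum_{b,a}q_k(b)p_k(a)\,s_+(1-e^{-s_+})\le\sum_{b,a}q_k(b)p_k(a)\,s_+^2 .$$

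By Pinsker's inequality, each of the two divergences is at least $\frac12\|\nu_k\|_1^2$. Together with (10) and the chain rule, this yields

$$\mathrm{KL}(Q\|\mathbb P)\le U^2+2\ell\sqrt N\eta_Q,\qquad \mathbb E_Q\sum_jw_j^2\|\nu_j\|_1^2\le U^2+4w^2\ell\sqrt N\eta_Q. \tag{12}$$

*Step 3: Change of measure.* Fix $(k,a)$, work on $\{k\le T\}$, and drop the superscripts. Define

$$\gamma_j=\log\langle q_j,e^{\delta_j}\rangle,\qquad G_{k,a}=\sum_{k<j\le T}\gamma_j,\qquad M=\prod_{k<j\le T}e^{\delta_j(X_j)-\gamma_j}.$$

Let $Y_j(b)$ be the value of $Y_j$ when $X_j=b$. The definition of $F_{j-1}$ gives

$$e^{-Y_{j-1}}=\sum_bq_j(b)\,e^{\delta_j(b)}e^{-Y_j(b)}.$$

By Jensen's inequality, $Y_{j-1}\le\sum_bq_j(b)e^{\delta_j(b)-\gamma_j}Y_j(b)-\gamma_j$. Iterating up to $T$ gives

$$Y_k\le\mathbb E_Q\big[M(Y_T-G_{k,a})\mid\mathcal F_k\big].$$

We have $\gamma_j\ge\langle q_j,\delta_j\rangle$, and $\operatorname{osc}(\delta_j)$ is predictable. Hoeffding's lemma and (5) therefore give $\mathbb E_Q[M^r\mid\mathcal F_k]\le e^{r^2\rho^2/8}$. Also,

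$$Y_T\le D_{k,a}+\ell\mathbf 1_{\Omega^c},\qquad D_{k,a}:=\mathbf 1_\Omega\,\frac\ell t\big(f(X)-f(X^{k,a})\big)_+ .$$

Hölder's inequality now gives, for $r\ge2$,

$$(Y_k^{k,a})_+\le e^{\rho^2/4}\,\mathbb E_Q\big[(D_{k,a}+|G_{k,a}|)^2\mid\mathcal F_k\big]^{1/2}+\ell e^{r\rho^2/8}\pi_k^{1-1/r}. \tag{13}$$

*Step 4: A pathwise bound on $G$.* Put $\bar\delta_j=\delta_j-\langle p_j,\delta_j\rangle$ and $o_j=\operatorname{osc}(\delta_j)$. Since $\langle p_j,e^{\delta_j}\rangle=1$,

$$\gamma_j=\int_0^1\frac{\langle\nu_j,e^{\bar\delta_j}-1\rangle}{\langle p_j+u\nu_j,e^{\bar\delta_j}\rangle}\,du .$$

Both the denominator and $(e^{\bar\delta_j(b)}-1)/\bar\delta_j(b)$ lie between $e^{\min\bar\delta_j}$ and $e^{\max\bar\delta_j}$. Hence

$$\big|\gamma_j-\langle\nu_j,\delta_j\rangle\big|\le(e^{o_j}-1)\sum_b|\nu_j(b)|\,|\bar\delta_j(b)| .$$

By (5) and convexity, $\sum_{k<j\le T}(e^{o_j}-1)^2\le(e^\rho-1)^2$. Two applications of Cauchy–Schwarz give

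$$\Big(G_{k,a}-\sum_{k<j\le T}\langle\nu_j,\delta_j^{k,a}\rangle\Big)^2\le(e^\rho-1)^2\sum_{k<j\le T}\|\nu_j\|_1\sum_b|\nu_j(b)|\,\bar\delta_j^{k,a}(b)^2 .$$

For $j\le T$, apply (6) with the single nonzero vector $\mathbf 1_b-p_j$ in position $j$. This gives

$$\sum_{k<j}\sum_aw_k^2\,p_k(a)\,\bar\delta_j^{k,a}(b)^2\le4\alpha_\rho^2w_j^2 .$$

This controls the remainder, while (6) directly controls the linear part of $G$. Since $1+2(e^\rho-1)\le2e^\rho$, we obtain

$$\Big(\sum_{k\le T}\sum_aw_k^2\,p_k(a)\,G_{k,a}^2\Big)^{1/2}\le2e^\rho\alpha_\rho\Big(\sum_jw_j^2\|\nu_j\|_1^2\Big)^{1/2}. \tag{14}$$

*Step 5: Closing the estimate.* Choose $r=2+2\sqrt{\log N}/\rho$. Then $e^{r\rho^2/4}N^{1/2+1/r}\le e^{\rho^2/2}K_N$. Insert (13) into the definition of $U$ and use Minkowski's inequality. The conditional expectation disappears because $\mathbf 1_{k\le\tau}\,p_k(a)$ is $\mathcal F_k$-measurable. Using (11), (12), (14) and $2e^{\rho+\rho^2/4}\alpha_\rho=\frac12$, we get

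$$U\le e^{\rho^2/4}\frac{\ell\sigma}t+\frac U2+w\sqrt{\ell\sqrt N\eta_Q}+w\ell e^{\rho^2/4}\sqrt{2K_N\eta_Q}.$$

Solving for $U$ and substituting in (12) gives

$$\mathrm{KL}(Q\|\mathbb P)\le e^{\rho^2/2}\ell^2\Big(\frac{8\sigma^2}{t^2}+50w^2K_N\eta_Q\Big).$$

Finally, $\eta_Q\,\mathbb Eh\le e^\ell\eta$ and $\ell\le4\lambda\le4\log(1/\eta)$. So Lemma A.1 applies with

$$\beta=8e^{\rho^2/2}\sigma^2/t^2,\qquad\varepsilon=200\,e^{\rho^2/2}w^2K_N\,\eta\log(1/\eta),$$

where $\varepsilon=0$ if $\eta=0$. This proves the theorem. ∎
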